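# How Much Does Pooling Save? The Sample Complexity of Group-Fair Learning with a Shared Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair learner that serves $g$ groups with one model hopes to pay for the capacity of that model once, rather than $g$ times. We determine how far this is possible for every $p$-power-mean malfare with $p<\infty$. Let $\Lambda_q=\min\{g,\varepsilon^{-q}\}^{(1-2/q)_+}$, and let the VC dimension $d$ be large relative to $g$. Empirical malfare minimization reaches excess malfare $\varepsilon$ with $\tilde\Theta(d\Lambda_p/\varepsilon^2)$ examples, and no proper or non-adaptive learner does better. General learners do. The minimax sample complexity of learning one deterministic classifier is
$$d\,\Lambda_{p^2/(p+1)}\big/\varepsilon^{2\pm o(1)}.$$
Pooling therefore removes all polynomial dependence on $g$ from the capacity term exactly when $p\le1+\sqrt3$. The upper bound comes from a learner that keeps only the predictions that earlier empirical minimizers corroborate. The lower bound comes from a recursive algebraic construction.

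## 1 INTRODUCTION

A model that is accurate on average can serve some groups badly (Buolamwini and Gebru, 2018). Welfare-centric learning responds by minimizing a *malfare function* of the $g$ per-group risks. The axioms of cardinal welfare single out the $p$-power-means (Cousins, 2021), which run from the utilitarian objective at $p=1$ towards the egalitarian one as $p$ grows.

Training one model for all groups should also save data. Separate models from a class of VC dimension $d$ cost about $gd/\varepsilon^2$ examples, and the standard analysis of *empirical malfare minimization* (EMM) charges a shared model the same amount. Cousins, Kumar and Venkatasubramanian (2024) showed that group-by-group analysis can be pessimistic, because each group's data restricts the models that can overfit the others. However, their bounds are computed from the sample. They do not say how much pooling can be guaranteed to save, how the saving depends on the fairness concept, or whether EMM is the right way to pool.

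We answer these three questions for binary classification and every finite $p$. Define
$$\Lambda_q\doteq\min\{g,\varepsilon^{-q}\}^{(1-2/q)_+},\qquad \alpha\doteq\frac{p^2}{p+1}.$$
Up to $\varepsilon^{\pm o(1)}$ factors and an additive term that does not involve $d$, the optimal sample sizes are as follows.

| Learner | Examples | As cheap as one group iff |
|---|---|---|
| Proper or non-adaptive (attained by EMM) | $d\Lambda_p/\varepsilon^2$ | $p\le2$ |
| **Any learner with deterministic output** | $d\Lambda_\alpha/\varepsilon^2$ | $p\le1+\sqrt3$ |
| Randomized predictions allowed | $d/\varepsilon^2$ | always |

The middle row is the main result. The other two are simpler, and they show that its exponent depends on adaptive sampling, improper output and deterministic predictions together.

Section 2 fixes notation and reviews earlier work. Section 3 states the results and describes the learner and the hard instances. Section 4 compares the rates. The proofs are in Appendix A.

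## 2 BACKGROUND

### 2.1 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$ and satisfy the usual measurability conditions. Group $i\in[g]$ has an unknown distribution $\mathcal D_i$ on $\mathcal X\times\{0,1\}$. A classifier $f:\mathcal X\to\{0,1\}$ has risks $R_i(f)\doteq\mathbb P_{\mathcal D_i}(f(x)\ne y)$, collected in a vector $R(f)$. Given $m_i$ examples from each group $i$, the vector of empirical risks is $\hat R(f)$.

**Group-Fair Learning.** For $1\le p<\infty$ and positive weights $w$ summing to one, the power-mean malfare is the norm
$$\|S\|\doteq\Big(\sum_iw_i|S_i|^p\Big)^{1/p}.$$
Let $h^*$ minimize $\|R(h)\|$ over $\mathcal H$, and let $\mathrm{OPT}\doteq\|R(h^*)\|$. (If the infimum is not attained, a near-minimizer serves throughout.) EMM returns a minimizer of $\|\hat R(h)\|$ over $\mathcal H$. A classifier is *$\varepsilon$-optimal* if $\|R(f)\|\le\mathrm{OPT}+\varepsilon$.

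**Definition 1 (Sample Complexity).** A *learner* knows $\mathcal H,p,w,\varepsilon$. It draws at most $N$ examples, choosing the group of each in light of the earlier ones, and outputs some $f:\mathcal X\to\{0,1\}$. It may use randomness during training. It is *valid* if, for all $\mathcal D_{1:g}$, its output is $\varepsilon$-optimal with probability at least $2/3$. We write $N_p(d,g,\varepsilon)$ for the least $N$ such that every $\mathcal H$ and $w$ admit a valid learner.

A learner is *proper* if $f\in\mathcal H$, and *non-adaptive* if the per-group sample sizes are fixed in advance. Throughout, $p$ is fixed and constants may depend on it.

**Statistical Background.** The growth function $\Pi$ of $\mathcal H$ obeys Sauer's bound $\Pi(M)\le(eM/d')^{d'}$ for $d\le d'\le M$ (Shalev-Shwartz and Ben-David, 2014). For lower bounds we use the following form of the classical second-moment method.

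**Lemma 2 (Hidden Signals).** Let $T_1,\dots,T_K$ be disjoint sets of groups. In a reference instance $I_0$, let all groups in $T_k$ have law $Q_k$. For each $k$, let $\phi_{k,s}$, $s\in\mathbb F_2^n\setminus\{0\}$, be $\pm1$-valued functions that have mean zero and are pairwise orthogonal under $Q_k$. For $\gamma\in(0,1]$, obtain $I_{k,s}$ from $I_0$ by giving the groups in $T_k$ the law $(1+\gamma\phi_{k,s})Q_k$.

Suppose that, for each $k$, each possible output is $\varepsilon$-optimal on $I_{k,s}$ for at most $A$ values of $s$, and that $n\ge n_0(A)$. If a valid learner never draws more than $N$ examples from $\bigcup_kT_k$, then $N\ge Kn/(4\gamma^2)$.

The signals will be built from the characters $\chi_s(u)\doteq(-1)^{s\cdot u}$ of $\mathbb F_2^n$.

### 2.2 Related work

Fair-PAC learning with power-mean objectives was introduced and developed by Cousins (2021, 2022, 2023). Those analyses control each group separately, which gives $\tilde O(gd/\varepsilon^2)$ here. Cousins et al. (2024) sharpen the per-group bounds by localization. Dwork et al. (2018) and Wang et al. (2021) study the accuracy lost by sharing a model, whereas we study the data saved. We know of no earlier tight sample complexity for the power-mean family.

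**Multi-distribution learning.** Adaptive sampling has been studied closely for $p=\infty$ (Blum et al., 2017; Haghtalab et al., 2022). Zhang et al. (2024) learn a *randomized* classifier from $\tilde O((d+g)/\varepsilon^2)$ examples; see also Peng (2024). They also show that proper learners need $\Omega(gd/\varepsilon^2)$. We borrow their idea of reusing one growing sample across rounds, and our proper lower bound adapts theirs.

**Deterministic and randomized models.** A lottery over models can treat identical individuals differently, so deterministic output is a natural requirement in fair learning. Majority voting provides it, at a factor of about two in the error (Nguyen and Zakynthinou, 2018). For $p=\infty$, Larsen et al. (2024) show that derandomization without this loss is computationally hard, and they ask about its statistical cost. They identify atoms with conflicting labels as the obstacle, and our hard instances use such atoms. In neighboring problems, determinism is statistically free for multicalibration (Noarov and Roth, 2026) but polynomially costly for calibrated multiaccuracy (Lu et al., 2026).

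**Other ingredients.** Lemma 4 is a symmetrization argument, and Zakerinia and Lampert (2025) give a PAC-Bayesian inequality of the same shape. Our lower bound uses the polynomial set systems of Nisan and Wigderson (1994) and the quadratic gate penalty of Rosenberg (1975).

## 3 THE SAMPLE COMPLEXITY OF FAIR TRAINING

**Theorem 3 (Minimax Sample Complexity).** Fix $1\le p<\infty$ and let $\alpha=p^2/(p+1)$.

1. For every fixed $\xi>0$,
$$N_p(d,g,\varepsilon)=O\!\left(\frac{d\Lambda_\alpha+g^2\log^3(2g)}{\varepsilon^{2+\xi}}\right).$$
The learner accesses $\mathcal H$ only through $\mathrm{poly}(1/\varepsilon)$ calls to EMM.
2. There is a constant $c$ such that, for $\varepsilon\le1/c$ and $d\ge c\log(2g)$,
$$N_p(d,g,\varepsilon)\ge\frac{d\Lambda_\alpha}{\varepsilon^2\log^c(1/\varepsilon)}.$$
This holds already for uniform weights and a finite domain.

The two parts match up to $\varepsilon^{-o(1)}$ once $d$ exceeds a constant multiple of $g^2\log^3(2g)$. We first analyze EMM, then improve on it, and then show that the improvement is the best possible.

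### 3.1 A Shared Overfitting Budget

A model can overfit any one group by about $\sqrt{d/m_i}$, but it cannot do so to many groups at once. The groups share a single capacity term.

**Lemma 4 (Overfitting Budget).** Fix sample sizes $m_{1:g}$ with sum $M$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\sum_im_i\Big(\sqrt{R_i(h)}-\sqrt{\hat R_i(h)}\Big)^2\le8\ln\frac{2\Pi(2M)}\delta+7g .$$

For $p\le2$, the most harmful way to spend this budget is to spread it evenly. For $p>2$ it is to concentrate it on a few groups, which produces the factor $\Lambda_p$.

**Theorem 5 (Sample Complexity of EMM).**

1. With suitable fixed sample sizes, EMM is valid using $O((d+g)\Lambda_p\log(2/\varepsilon)/\varepsilon^2)$ examples.
2. Let $\varepsilon\le1/8$ and $d\ge c\log(2g)$. In the worst case over $\mathcal H$, proper learners need $\Omega(d\Lambda_p/\varepsilon^2)$ examples, and so do non-adaptive learners. All learners need $\Omega(d/\varepsilon^2)$, even with randomized predictions.

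### 3.2 Learning by Corroboration

Let $p>2$. If we find the groups that EMM has overfit and sample them further, the next minimizer may overfit other groups instead. Our learner therefore also distrusts any prediction that few earlier minimizers have made. Overruling rare predictions removes some errors and introduces others. The analysis shows that either this trade yields a good classifier, or the errors are concentrated enough to be sampled cheaply.

**Data.** Fix $\xi\in(0,1)$, a large constant $c$, and a sufficiently small $\varepsilon$. Set
$$\lambda\doteq\tfrac1{p-1},\qquad L\doteq\lceil\log_2\tfrac1\varepsilon\rceil+1,\qquad d'\doteq d+g\lceil\ln\tfrac g\varepsilon\rceil,$$
$$B\doteq c\,d'\ln\tfrac1\varepsilon,\qquad \bar N\doteq\varepsilon^{-(p+3)\xi}B\Lambda_\alpha/\varepsilon^2 .$$
The *grid* consists of the numbers $2^l\lceil B/(g\varepsilon^2)\rceil$ for integers $l\ge0$. An *allocation* is a vector $m$ of grid values with $\sum_im_i\le\bar N$.

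Each group has a training stream, drawn as needed. Let $\hat h(m)$ be the output of EMM on the first $m_i$ examples of each stream, with ties broken by a fixed rule. The learner also draws $\lceil cg\ln^3(g/\varepsilon)/\varepsilon^2\rceil$ validation examples per group. Validation risks are written $\tilde R$.

**Phases.** Starting from a constant classifier, the learner runs $\lceil\log_4(1/\varepsilon)\rceil$ phases, each on the output $f_0$ of the previous one. Let $b\doteq\|\tilde R(f_0)\|$. If $b<\varepsilon$, the phase returns $f_0$. Otherwise let $J$ be the least integer with $\eta\doteq2^{-J\lambda}\le\varepsilon^{1+\xi}/b$, and for $0\le j\le J$ put
$$k_j\doteq2^{j+1}L,\qquad T\doteq k_J,\qquad\theta_j\doteq k_j/T=2^{j-J}.$$
Round $t\le T$ computes $h_t\doteq\hat h(m^t)$, with $m^t$ defined below. Let $n_t(x)$ be the number of rounds $s<t$ with $h_s(x)\ne f_0(x)$. The *corroborated classifiers* of round $t$ are
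$$f_{t,j}(x)\doteq\begin{cases}h_t(x)&\text{if }n_t(x)\ge k_j,\\ f_0(x)&\text{otherwise.}\end{cases}$$

**Allocation.** For a set of labeled examples, let $Q(\cdot)\in\mathbb R^g$ be its vector of validation frequencies divided by $b$. Operations on vectors are coordinatewise. Define, recursively in $t$,
$$\begin{aligned}
a&\doteq Q(f_0\text{ wrong}),\\
\Delta_0^t&\doteq\min\{Q(f_0\text{ right},\ h_t\text{ wrong},\ n_t<k_0),\ U_0^t\},\\
\Delta_j^t&\doteq Q(f_0\text{ right},\ h_t\text{ wrong},\ k_{j-1}\le n_t<k_j)\qquad(j\ge1),\\
G_j^t&\doteq\Delta_0^t+\dots+\Delta_j^t,\\
U_j^t&\doteq1+2^{-j}\textstyle\sum_{s<t}G_j^s,\\
W_j^t&\doteq\min\{U_j^t,\ (\theta_j^\lambda/w)^{1/p},\ 1/b\}.
\end{aligned}$$
Here $\Delta_j^t$ measures the new errors of $h_t$ at corroboration level $j$, and $U_j^t$ will bound it before $h_t$ is computed. Let $m_i^t$ be the least grid value with
$$m_i^t\ge\frac{Bw_i}{b\eta^2}\Big(a_i^{p-1}+\sum_{j=0}^J\theta_j^\lambda\,(W^t_{j,i})^{p-1}\Big).\tag{1}$$
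This is nondecreasing in $t$. The phase ends after round $T$, or just before a round with $\sum_im_i^t>\bar N$. It returns the classifier of least validation malfare among $f_0$ and the $f_{t,j}$ formed so far.

**Lemma 6 (Progress of a Phase).** With probability at least $2/3$, every classifier formed by the learner has $|\tilde R_i-R_i|\le\varepsilon$ for all $i$, and every phase returns an $f$ with
$$\|\tilde R(f)\|\le\max\{\mathrm{OPT}+2\varepsilon,\ b/4\}+\varepsilon .$$

The core of the proof is a self-improving inequality. While no corroborated classifier is good, the predictions corroborated fewer than $\theta T$ times account for at most about a $\theta^{1/(p-1)}$ share of the $p$-th power of malfare.

### 3.3 A Matching Lower Bound

We describe instances through variables of two kinds: *bits*, valued in $\{0,1\}$, and *cells*, valued in $[0,1]$. A *form* is a nonnegative combination of literals $z$ and $1-z$ whose coefficients sum to at most one. The *energy* of a list of forms is the sum of their $p$-th powers.

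Each form will become the risk of a group. A cell will be the fraction of a large set of points that the classifier labels 1, and a bit will be its label on a single point. Determinism is used only to make bits Boolean.

**Lemma 7 (Many Optima at Low Energy).** Fix $p>2$. For every sufficiently large power of two $K$, there are a list of at most $2K$ forms, including $K$ designated forms $o_k$, assignments $z^1,\dots,z^K$, and a number
$$V\le K^{1/(p(p-1))}\log^{O(1)}K$$
with the following properties.

1. Every assignment has energy at least $V$, with equality at each $z^k$.
2. The form $o_k$ is the average of some cells that all equal $1/2$ in $z^k$. Every other variable is $0$ or $1$ in $z^k$.

We then hide a signal in one designated group. It makes one of the $K$ tied optima slightly better, and the learner must search the groups to find which. The advantage in malfare shrinks as $V$ grows, so the difficulty is to keep $V$ small. The construction does this recursively, using $K^{1/p}$ copies of a system of size $K^{1/p}$ to steer a system of size $K$. This gives the exponent $p^{-2}+p^{-3}+\dots=1/(p(p-1))$.

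For contrast, a finite-$p$ analogue of the result of Zhang et al. (2024) shows that the overhead disappears when predictions may be random. The risk of a mixture is the average risk of its members.

**Proposition 8 (Randomized Baseline).** For fixed $p<\infty$, a mixture of hypotheses that is $\varepsilon$-optimal with probability $2/3$ can be learned from $O\big((d\log^2\frac2\varepsilon+g^2\log^3\frac{2g}\varepsilon)/\varepsilon^2\big)$ examples.

## 4 COMPARING THE RATES

The table evaluates Theorems 3 and 5. Entries are examples per unit of VC dimension, up to $\varepsilon^{\pm o(1)}$. The first two rate columns assume $g\le\varepsilon^{-\alpha}$, and the last two assume $g\ge\varepsilon^{-p}$.

| $p$ | EMM, few groups | Optimal, few groups | EMM, many groups | Optimal, many groups |
|---|---|---|---|---|
| $2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
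| $5/2$ | $g^{1/5}\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-2}$ |
| $3$ | $g^{1/3}\varepsilon^{-2}$ | $g^{1/9}\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-9/4}$ |
| $4$ | $g^{1/2}\varepsilon^{-2}$ | $g^{3/8}\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-16/5}$ |

Group-by-group analysis gives $g\varepsilon^{-2}$ in every position.

## 5 CONCLUSION

For every finite $p$, pooling saves a polynomial factor in the number of groups, and the fairness concept determines that factor. EMM achieves the full saving up to $p=2$. Beyond that point it is polynomially suboptimal: the best deterministic shared classifier costs what EMM would cost at exponent $p^2/(p+1)$.

These results concern 0–1 loss, fixed $p$, and the worst case over hypothesis classes. We have not determined the optimal additive term in $g$, which matters when groups are numerous relative to $d$, or the subpolynomial factor in $1/\varepsilon$. It is also open whether natural classes such as halfspaces incur the worst-case overhead.

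## A Proofs

### A.1 Proof of Lemma 2

Let $m=\lfloor n/(2\gamma^2)\rfloor$ and $\zeta^2=e^{n/2}/(2^n-1)$. Fix $k$, and serve all requests to $T_k$ from one stream. Let $F_k$ be the event that the learner requests more than $m$ examples from it. Both $F_k$ and the output on $F_k^c$ are determined by the first $m$ examples of this stream, together with randomness that has the same law under $I_0$ and $I_{k,s}$.

Let $L_s$ be the likelihood ratio of those $m$ examples. Then $\mathbb E_0L_sL_{s'}=1$ for $s\ne s'$, and $\mathbb E_0L_s^2=(1+\gamma^2)^m\le e^{n/2}$. The average of the $L_s$ therefore has variance at most $\zeta^2$. Cauchy–Schwarz gives
$$\operatorname{avg}_s\mathbb P_{k,s}(F_k)\le\mathbb P_0(F_k)+\zeta,\qquad\operatorname{avg}_s\mathbb P_{k,s}(F_k^c\text{ and success})\le\sqrt A\,\zeta .$$
Also $\sum_k\mathbb P_0(F_k)\le N/(m+1)$. Averaging over $k$ yields
$$\frac23\le\frac N{K(m+1)}+(1+\sqrt A)\zeta .$$
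For large $n$ the last term is at most $1/6$, so $N\ge K(m+1)/2\ge Kn/(4\gamma^2)$. ∎

### A.2 Proof of Lemma 4

Define the metric $D(u,v)^2=\sum_im_i(\sqrt{u_i}-\sqrt{v_i})^2$, and let $\hat R'$ come from an independent copy of the sample. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/u$, each fixed $h$ has $\mathbb E\,D(R,\hat R')^2\le g$. Hence $D(R,\hat R')^2\le2g$ with probability at least $1/2$. By the triangle inequality,
$$\mathbb P\big(\exists h:D(R,\hat R)>\sqrt t+\sqrt{2g}\big)\le2\,\mathbb P\big(\exists h:D(\hat R,\hat R')^2>t\big).$$

Condition on the double sample, and swap corresponding examples independently at random. Fix one of the at most $\Pi(2M)$ error patterns. Let $u_i,u_i'$ be its error counts on the two samples of group $i$. Their sum $n_i$ is fixed, and their difference is a sum of at most $n_i$ independent signs. So
$$\mathbb E\exp\frac{(\sqrt{u_i}-\sqrt{u_i'})^2}4\le\mathbb E\exp\frac{(u_i-u_i')^2}{4n_i}\le\sqrt2,$$
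where groups with $n_i=0$ contribute a factor of one. The failure probability is thus at most $2\Pi(2M)2^{g/2}e^{-t/4}$. Take $t=4\ln(2\Pi(2M)/\delta)+2g\ln2$ and use $(\sqrt t+\sqrt{2g})^2\le2t+4g$. ∎

### A.3 Proof of Theorem 5

We first show part 1. Let $B_0$ bound the right side of Lemma 4 at $\delta=1/3$. For any $h$, the gaps $e_i=|R_i(h)-\hat R_i(h)|\le1$ satisfy $\sum_im_ie_i^2\le4B_0$. It suffices to ensure $\|e\|\le\varepsilon/2$, and there are two ways to do so.

- With $q=\max\{p,2\}$ we have $\|e\|^q\le\sum_iw_ie_i^2$. So $m_i=\lceil4B_0w_i(2/\varepsilon)^q\rceil$ suffices.
- For $p\ge2$ we have $\|e\|^2\le\sum_iw_i^{2/p}e_i^2$. So $m_i=\lceil16B_0w_i^{2/p}/\varepsilon^2\rceil$ suffices, and $\sum_iw_i^{2/p}\le g^{1-2/p}$.

The cheaper choice has $M=O(B_0\Lambda_p/\varepsilon^2)$. By Sauer's bound, a large constant times $(d+g)\log(2/\varepsilon)$ is a valid choice of $B_0$.

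We now show part 2, with uniform weights. Let $K=\min\{g,\lfloor(8\varepsilon)^{-p}\rfloor\}$ if $p>2$, and $K=1$ otherwise. Let $\gamma=8\varepsilon K^{1/p}\le1$, so that $K/\gamma^2=\Omega(\Lambda_p/\varepsilon^2)$. Take disjoint sets $T_k$ of $\lfloor g/K\rfloor\ge g/(2K)$ groups each. Any group not specified below sits on a point with label 0 that every hypothesis labels 0.

*Proper learners.* Let $Q_k$ be uniform on the points $(k,u)$, $u\in\mathbb F_2^n$, with label 0, and let $\phi_{k,s}=\chi_s(u)$. Let $\mathcal H$ consist of the indicators $h_{k,s}$ of the sets $\{(k,u):\chi_s(u)=-1\}$, $s\neq0$. With $n=d-\lceil\log_2K\rceil$ we have $|\mathcal H|\le2^d$.

On $I_{k,s}$, the hypothesis $h_{k,s}$ has risk $(1-\gamma)/2$ on $T_k$ and zero elsewhere. Every other $h_{k',s'}$ has risk $1/2$ on $T_{k'}$, so its excess malfare is at least $\frac\gamma2(2K)^{-1/p}\ge2\varepsilon$. Lemma 2 applies with $A=1$.

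*Non-adaptive learners.* Let $\mathcal H$ be the parities on $\mathbb F_2^d$. Some $T_k$ receives at most $N/K$ examples. Give it the uniform reference law on $\mathbb F_2^d\times\{0,1\}$, with $\phi_s(u,y)=(-1)^y\chi_s(u)$.

Under signal $s$, a classifier $f$ has risk $(1-\gamma c_s)/2$ on $T_k$, where $c_s=\mathbb E_u(1-2f(u))\chi_s(u)$. Its excess malfare is at least $2\varepsilon(1-c_s)$. Success requires $c_s\ge1/2$, which by Parseval holds for at most four values of $s$. Lemma 2, applied to this one set, gives $N/K\ge d/(4\gamma^2)$.

With $K=1$, the last argument applies to every learner, and also to $[0,1]$-valued $f$. ∎

### A.4 Proof of Lemma 6

Here $\lesssim$ hides factors $\varepsilon^{-o(1)}$ that depend only on $p,\xi,\varepsilon$. Note that $J=O(L)$, $T=\mathrm{poly}(1/\varepsilon)$, and
$$\frac{\varepsilon^{1+\xi}}{2b}<\eta=\theta_0^\lambda\le\frac{\varepsilon^{1+\xi}}b<1.\tag{2}$$

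**Step 0: the statistical event.** Each coordinate of an allocation takes $O(\log(g/\varepsilon))$ values, and $\bar N/d'\le c\cdot\mathrm{poly}(1/\varepsilon)$. Apply Lemma 4, Sauer's bound, Hoeffding's inequality and a union bound. For large $c$, with probability at least $5/6$, two statements hold for all allocations: the left side of Lemma 4 is at most $B$ for every $h$, and $\hat R(h^*)\le R(h^*)+\varepsilon$.

Given the training streams, any classifier the learner forms is determined by a nondecreasing sequence of allocations and a choice of index for each phase. Such a sequence is specified by its length and the times at which each coordinate reaches each grid value. So these classifiers, and all the $\hat h(m)$, lie in a family of size $\exp O(g\log^3(g/\varepsilon))$ that does not depend on the validation data. With probability at least $5/6$, all its members have $|\tilde R_i-R_i|\le\varepsilon$ for all $i$.

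Assume both events, and let $v=\mathrm{OPT}+2\varepsilon$. For any allocation $m$, the vector $y=\hat R(\hat h(m))+\varepsilon$ satisfies
$$\|y\|\le v,\qquad\sum_im_i\Big(\sqrt{\tilde R_i(\hat h(m))}-\sqrt{y_i}\Big)_+^2\le B.\tag{3}$$
The second bound uses $\sqrt{u+\varepsilon}-\sqrt{u'+\varepsilon}\le(\sqrt u-\sqrt{u'})_+$. The rest of the proof is deterministic.

**Setup.** Suppose a phase fails to return a classifier as claimed. Then $b>v$, since $f_0$ is a candidate. Let $\nu=\max\{v/b,1/4\}\le1$, and let $\tau$ be the number of completed rounds. Then
$$\|Q(f_{t,j}\text{ wrong})\|>\nu+\varepsilon/b\qquad\text{for all }t\le\tau\text{ and all }j.\tag{4}$$
We will contradict both $\tau=T$ and $\tau<T$. Define
$$P^t=Q(f_0\text{ and }h_t\text{ wrong}),\qquad C_j^t=Q(f_0\text{ wrong},\ h_t\text{ right},\ n_t<k_j),$$
$$r^t=P^t+G_J^t,\qquad X_j^t=r^t+C_j^t .$$
Directly from the definitions,
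$$\|a\|=1,\qquad P^t+C_j^t\le a,\qquad r^t\le Q(h_t\text{ wrong}),\qquad Q(f_{t,j}\text{ wrong})=X_j^t-G_j^t.$$
Write $\langle u\rangle=\frac1T\sum_{t\le\tau}\sum_iw_iu_i^t$, and set
$$\Gamma_j=\langle X_j^{p-1}(G_j+C_j)\rangle,\quad\Psi_t=(\|r^t\|^p-\nu^p)_+,\quad\Psi=\frac1T\sum_{t\le\tau}\Psi_t,\quad Z=1+\frac\Psi\eta.$$
Thus $\Gamma_j$ measures the effect of overruling at level $j$, and $\Psi$ measures overfitting. Note that $\langle\Delta_j^p\rangle\le\langle G_j^p\rangle\le\Gamma_j$.

**Step 1: two counting facts.** First,
$$\Delta_j^t\le U_j^t.\tag{5}$$
For $j=0$ this holds by definition. Fix a group, and call a round *exceptional* if the minimum defining $\Delta_0$ strictly truncates its first argument. Such a round has $U_0<1/\varepsilon$ and doubles $U_0$, so there are at most $L$ of them.

For $j\ge1$, an example counted by $\Delta_j^t$ was misclassified in $k_{j-1}$ earlier rounds $s$ with $n_s<k_{j-1}$. At least $k_{j-1}-L\ge2^j$ of these rounds are not exceptional, and in each of them $G_j^s$ counts the example in full. This proves (5).

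Second, for all $s\le\tau$ and $q\ge1$,
$$\sum_{t=s}^\tau(C_j^t)^q\le k_j\min\{a,X_j^s\}^q.\tag{6}$$
Indeed, every example counted on the left lies in the set $\{f_0\text{ wrong},\ n_s<k_j\}$, whose mass is at most $P^s+C_j^s\le\min\{a,X_j^s\}$. Each example is counted at most $k_j$ times, because its counter increases each time. In particular, as $p>2$,
$$\langle a^{p-1}C_j\rangle,\ \ \langle C_j^p\rangle,\ \ \langle C_j^{p-1}\rangle\ \le\ \theta_j.\tag{7}$$

**Step 2: $\Gamma_j\lesssim Z\theta_j^\lambda$.** By (4), $\|X_j^t-G_j^t\|^p\ge\|X_j^t-C_j^t\|^p-\Psi_t$. Use $(X-G)^p\le X^p-X^{p-1}G$ and $(X-C)^p\ge X^p-pX^{p-1}C$, and sum over $t$. This gives
$$\Gamma_j\le(p+1)\langle X_j^{p-1}C_j\rangle+\Psi.\tag{8}$$
Let $j^*\ge j$ be the level with $\theta_j^\lambda\le\theta_{j^*}<2\theta_j^\lambda$. Since $X_j\le a+G_{j^*}+\sum_{l>j^*}\Delta_l$, Hölder's inequality and (7) give
$$\langle X_j^{p-1}C_j\rangle\le(J+2)^{p-2}\Big(\theta_j+\Gamma_{j^*}^{1-1/p}\theta_j^{1/p}+\sum_{l>j^*}\langle\Delta_l^{p-1}C_j\rangle\Big).\tag{9}$$
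For $l\ge j$, apply (5), exchange the order of summation, and use (6) with $X_j\le X_l$:
$$\langle\Delta_lC_j^{p-1}\rangle\le\theta_j+\frac{2^{-l}}T\sum_iw_i\sum_{s\le\tau}G^s_{l,i}\sum_{s<t\le\tau}(C^t_{j,i})^{p-1}\le\theta_j+2L\frac{\theta_j}{\theta_l}\Gamma_l .$$
Since $\Delta^{p-1}C=(\Delta^p)^{1-\lambda}(\Delta C^{p-1})^\lambda$, Hölder's inequality yields
$$\langle\Delta_l^{p-1}C_j\rangle\le2L\,(\theta_j/\theta_l)^\lambda\,(\Gamma_l+\theta_l).\tag{10}$$

Now suppose that $\Gamma_l\le AZ\theta_l^{\lambda-\delta}$ for all $l$, where $A\ge1$ and $0<\delta\le\lambda$. This is true with $\delta=\lambda$ and $A=2^p$, because $\Gamma_l\le\langle(r+a)^p\rangle\le2^{p-1}(2+\Psi)$. We bound the terms of (8) and (9).

- Using $\lambda(1-1/p)=1/p$ and $(\lambda+1)/p=\lambda$, we get $\Gamma_{j^*}^{1-1/p}\theta_j^{1/p}\le2AZ\theta_j^{\lambda-\delta/p}\le2AZ\theta_j^{\lambda-\lambda\delta}$.
- For $l>j^*$ we have $\theta_l\ge\theta_j^\lambda$, so (10) is at most $4LAZ\theta_j^\lambda\theta_l^{-\delta}\le4LAZ\theta_j^{\lambda-\lambda\delta}$.
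- Both $\theta_j$ and $\Psi\le Z\eta$ are at most $Z\theta_j^\lambda$.

The supposition therefore holds again with $\lambda\delta$ in place of $\delta$ and $AL^{O(1)}$ in place of $A$. Since $\lambda<1$, after $O(\log L)$ repetitions we have $\delta\le1/J$, and so $\theta_l^{-\delta}\le2$. At that point $A=L^{O(\log L)}=\varepsilon^{-o(1)}$.

**Step 3: $Z\lesssim1$.** We have $r^p-y^p\le2p\,r^{p-1/2}(\sqrt r-\sqrt y)_+$. Divide the risks in (3) by $b$, use $r^t\le Q(h_t\text{ wrong})$, and apply Cauchy–Schwarz:
$$\Psi_t^2\le4p^2\,\frac Bb\sum_i\frac{w_i^2(r_i^t)^{2p-1}}{m_i^t}.$$
Let $Z_t=1+\sum_j\theta_j^{-\lambda}\|\Delta_j^t\|^p$. Then $w_i(\Delta^t_{j,i})^p\le Z_t\theta_j^\lambda$. Together with (5) and $\Delta_j^t\le1/b$, this gives $\Delta_j^t\le Z_t^{1/p}W_j^t$. By (1),
$$\frac Bb\sum_i\frac{w_i^2a_i^{2p-1}}{m_i^t}\le\eta^2,\qquad\frac Bb\sum_i\frac{w_i^2(\Delta_{j,i}^t)^{2p-1}}{m_i^t}\le\eta^2Z_t^{1-1/p}\,\frac{\|\Delta_j^t\|^p}{\theta_j^\lambda}\le\eta^2Z_t^{2-1/p}.$$
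Since $r^t\le a+\sum_j\Delta_j^t$, it follows that $\Psi_t\lesssim\eta Z_t^{1-1/(2p)}$.

Step 2 gives $\frac1T\sum_{t\le\tau}Z_t\lesssim Z$. By Jensen's inequality, $Z=1+\Psi/\eta\lesssim Z^{1-1/(2p)}$. Hence $Z\lesssim1$, which means
$$\Psi\lesssim\eta,\qquad\Gamma_j\lesssim\theta_j^\lambda.\tag{11}$$

**Step 4: $\tau=T$ is impossible.** In that case, by (11) and (2),
$$\frac1T\sum_{t\le T}\|Q(f_{t,0}\text{ wrong})\|^p\le\langle X_0^p\rangle\le\nu^p+\Psi+p\Gamma_0\le\nu^p+\varepsilon^{\xi-o(1)}\,\frac\varepsilon b .$$
By (4), the left side exceeds $\nu^p+4^{1-p}\varepsilon/b$. This is a contradiction for small $\varepsilon$.

**Step 5: $\tau<T$ is impossible.** In that case $\sum_im_i^{\tau+1}>\bar N$. Let $Y_j=b\,\theta_j^\lambda\|W_j^{\tau+1}\|^{p-1}$. By (1), (2) and $b\le1$,
$$\sum_im_i^{\tau+1}\lesssim\frac B{\varepsilon^{2+2\xi}}\big(1+\max_jY_j\big).\tag{12}$$
Fix $j$, and write $\theta=\theta_j$ and $S=\min\{1/\theta,g^{1/p}\}\ge1$. Jensen's inequality and (11) give
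$$\|U_j^{\tau+1}\|\le1+(2L/\theta)\,\Gamma_j^{1/p}\lesssim\theta^{\lambda/p-1}.$$
Also $\|(\theta^\lambda/w)^{1/p}\|=(g\theta^\lambda)^{1/p}$. Thus $\|W_j^{\tau+1}\|\lesssim\theta^{\lambda/p}S$, and in addition $\|W_j^{\tau+1}\|\le1/b$.

If $S^p\le\varepsilon^{-\alpha}$, then
$$Y_j\le\theta^\lambda\|W_j^{\tau+1}\|^{p-2}\lesssim\theta^{2/p}S^{p-2}\le S^{p-2-2/p}=(S^p)^{1-2/\alpha}\le\Lambda_\alpha .$$
Otherwise $g>\varepsilon^{-\alpha}$ and $\theta<\varepsilon^{\alpha/p}$. By (2), $1/b\le2\theta^\lambda\varepsilon^{-1-\xi}$. Using $\alpha/p-p=-\alpha$,
$$Y_j\le\theta^\lambda b^{2-p}\lesssim\theta\,\varepsilon^{-(1+\xi)(p-2)}\le\varepsilon^{2-\alpha-p\xi}\le\varepsilon^{-p\xi}\Lambda_\alpha .$$
So (12) is $\lesssim\varepsilon^\xi\bar N$, a contradiction for small $\varepsilon$. ∎

### A.5 Proof of Theorem 3, part 1

For $p\le2$, use Theorem 5. For $p>2$ we may assume $\varepsilon$ is small, at the cost of a constant factor.

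By Lemma 6 and induction, the validation malfare after $l$ phases is at most $\max\{\mathrm{OPT}+3\varepsilon,\ 4^{-l}+4\varepsilon/3\}$. The final classifier therefore has true malfare at most $\mathrm{OPT}+4\varepsilon$.

Each phase draws at most $\bar N$ training examples, and validation uses $O(g^2\log^3(g/\varepsilon)/\varepsilon^2)$. Since $\Lambda_\alpha\le g$, rescaling $\varepsilon$ and $\xi$ gives the bound. ∎

### A.6 Proof of Lemma 7

Write $K=2^\kappa$, and index states and designated forms by $\mathbb F_2^\kappa$. Let $K_0$ be a large constant.

**Step 1: selectors.** A *selector of size $K$* consists of at most $K$ forms with energy $E$, another $K$ *output* forms $o_j$ that are not counted in $E$, and a 0/1 assignment $z^k$ for each $k$. We require four properties.

- **(S1)** The value $o_j(z^k)$ depends only on $j+k$. It is $1$ if $j=k$, and at most $pK^{-1/p}$ otherwise.
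- **(S2)** The energy $E(z^k)=E_K$ does not depend on $k$.
- **(S3)** Let $0\le\ell_k\le1$, and let $0\le\ell_j\le K^{1/p-1}$ for $j\ne k$. At $z^k$, the derivative of $E+\sum_j\ell_jo_j$ is nonnegative in each cell equal to 0 and nonpositive in each cell equal to 1.
- **(S4)** The bits are partitioned into *banks* of size at most $K_0$. In $z^k$, each bank is the one-hot encoding of an $\mathbb F_2$-linear function of $k$. If $K>K_0$, each bit $z$ occurs in no output and in exactly one counted form. That form is $\sigma_z(z+\beta_z(1-y))$ for a cell $y$, where $\beta_z\le1$, and where $\sigma_z\le1/4$ is the same throughout the bank.

For $K\le K_0$, take one bank of $K$ bits as the outputs, with no cells and no counted forms.

For $K>K_0$, let $\rho=2^{\lceil\kappa/p\rceil}\in[K^{1/p},2K^{1/p})$, and put
$$\beta=\rho^{-1/p},\qquad\sigma^p=\frac2{\beta\rho},\qquad S=p(p+1)^{p-1}\sigma^p .$$
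Identify $\mathbb F_2^\kappa$ with an $\mathbb F_2$-subspace, containing the constants, of the polynomials over $\mathbb F_\rho$ of degree less than $\lceil p\rceil$. Each evaluation $k\mapsto k(t)$ is then linear and onto $\mathbb F_\rho$. Distinct polynomials agree at fewer than $p$ points.

For each $t\in\mathbb F_\rho$, take a copy of the selector of size $\rho$, with outputs $o_{t,v}$ for $v\in\mathbb F_\rho$. Multiply its counted forms by $S^{1/p}$. For each $(t,v)$, add a cell $y_{t,v}$ and two forms:
$$\text{a driver }\ \sigma\big(o_{t,v}+\beta(1-y_{t,v})\big),\qquad\text{a brake }\ \sigma\beta\big((p+2)y_{t,v}+(p+1)(1-y_{t,v})\big).$$
The new outputs are $o_j=\frac1\rho\sum_ty_{t,j(t)}$. In $z^k$, copy $t$ is in state $k(t)$, and $y_{t,v}=\mathbf 1\{v=k(t)\}$.

Choose $K_0$ so large that $S\le1$, $\sigma\le1/4$ and $(p+2)\beta\le1/2$, and that the number of counted forms, at most $3\rho^2$, is at most $K$. All coefficient sums are then at most one. The value $o_j(z^k)$ is the fraction of $\mathbb F_\rho$ on which $j+k$ vanishes, which gives (S1). Property (S2) follows from (S1) and (S2) for the copies, and (S4) holds by construction.

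For (S3) there are three kinds of cell.

- *A new cell with $v\ne k(t)$.* Here $o_{t,v}\le p\beta$, so the driver contributes at least $-p\sigma^p\beta^p(p+1)^{p-1}$. The brake contributes $+p\sigma^p\beta^p(p+1)^{p-1}$, and the outputs contribute a nonnegative amount.
- *A new cell with $v=k(t)$.* The driver contributes $-p\sigma^p\beta$, and the brake at most $p\sigma^p\beta/2$. The cell occurs in $K/\rho$ outputs, which contribute at most $\frac1\rho\big(1+\frac K\rho K^{1/p-1}\big)\le\frac2\rho=\sigma^p\beta$. The total is nonpositive.
- *A cell inside copy $t$.* By the chain rule, the derivative is $S$ times that of $E^{\rm copy}+\sum_v\ell_v'o_{t,v}$, where
$$\ell_v'=\Big(\frac{o_{t,v}+\beta(1-y_{t,v})}{p+1}\Big)^{p-1}$$
is evaluated at $z^k$. This is at most $1$ for $v=k(t)$, and at most $\beta^{p-1}=\rho^{1/p-1}$ otherwise. So (S3) for the copy applies.

Since $\rho\beta^p=1$,
$$E_K\le\rho\Big(SE_\rho+\sigma^p+2\rho\big((p+2)\sigma\beta\big)^p\Big)=O\big(\rho^{1/p}(E_\rho+1)\big).$$
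Let $\omega=1/(p(p-1))$, so that $1/p+\omega=p\omega$. The ratio $(E_K+1)/K^\omega$ then grows by at most a constant factor per level. There are $O(\log\log K)$ levels, so $E_K\le K^\omega\log^{O(1)}K$.

**Step 2: the top layer.** At the final size $K$, perform the recursive step with three changes. The outputs $o_j$ now count towards the energy. The state $z^k$ has $y_{t,v}=\frac12\mathbf 1\{v=k(t)\}$. Each $t$ has its own scale $\sigma_t$, with $S_t=p(p+1)^{p-1}\sigma_t^p$.

At $z^k$, the derivative of $\sum_jo_j^p$ in $y_{t,k(t)}$ is
$$F_t=\frac p\rho\sum_{j:\,j(t)=k(t)}o_j(z^k)^{p-1}.$$
It does not depend on $k$, because $o_j(z^k)$ depends only on $j+k$. The term $j=k$ in the sum equals $2^{1-p}$, and the others total at most $\frac K\rho(p/\rho)^{p-1}=O(1)$. Thus $F_t=\Theta(1/\rho)$. Define $\sigma_t$ by
$$p\sigma_t^p\beta\Big[(1+\beta/2)^{p-1}-\big((p+3/2)\beta\big)^{p-1}\Big]=F_t .$$
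The bracket lies in $[1/2,2^p]$, so $\sigma_t^p=\Theta(1/(\beta\rho))$. For large $K$, the coefficient bounds and (S4) therefore still hold.

By this choice, the derivative of the energy in each cell $y_{t,k(t)}$ is zero. The first and third cases of Step 1 apply unchanged. Energy is convex, so $z^k$ minimizes it among all assignments with the same bits.

The outputs add at most $1+K(p/\rho)^p=O(1)$. So the energy $V_0$ of $z^k$ is independent of $k$ and at most $K^\omega\log^{O(1)}K$.

**Step 3: making the bits consistent.** Add $\kappa$ input bits that encode $k$. By (S4), the value in $z^k$ of each existing bit $z$ is computed from $k$ by a circuit of $O(\kappa)$ AND gates acting on literals. Give each such $z$ its own circuit, with a new bit for each internal gate and with $z$ as the last gate.

For a gate meant to enforce $u=u_1u_2$, the expression
$$u_1u_2+2u(1-u_1)+2u(1-u_2)+(1-u)(1-u)$$
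equals $1$ if the gate is satisfied and is at least $2$ otherwise. It is a sum of six products of two literals.

Represent each product $ll'$ by the three forms $2\sigma_z(l+l')$, $2\sigma_z(1-l)$ and $2\sigma_z(1-l')$. On Boolean values their energy is
$$(2\sigma_z)^p\big(2+(2^p-2)\,ll'\big).$$
A satisfied gate thus has a fixed energy $O(\sigma_z^p)$, and a violated gate has at least $(2\sigma_z)^p$ more.

Extend each $z^k$ by the correct input and gate values. All the $z^k$ then have the same energy $V$. In each bank one bit equals 1, and its driver has energy at least $\sigma_z^p$. Hence $\sum_z\sigma_z^p\le K_0V_0$, and $V=O(\kappa V_0)$. The number of forms is $K+O(\rho^2\kappa)\le2K$.

Finally, take any assignment, read $k$ from its input bits, and recompute every circuit. If a bit $z$ changes, its circuit had a violated gate, and the repair saves at least $(2\sigma_z)^p$. The driver containing $z$ takes values in $[0,2\sigma_z]$, so its energy rises by at most $(2\sigma_z)^p$. The repair therefore does not increase the energy. The bits now agree with $z^k$, so by Step 2 the energy is at least $V$. ∎

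### A.7 Proof of Theorem 3, part 2

If $\alpha\le2$, the bound $\Omega(d/\varepsilon^2)$ of Theorem 5 suffices. Otherwise take the forms of Lemma 7 for some $K\le g/2$, and let $n=d-\log_2K\ge d/2$.

**The instances.** The domain has one point for each bit, one copy of $\mathbb F_2^n$ for each cell, and a dummy point. A classifier assigns to each variable the fraction of its points labeled 1.

A form defines a distribution as follows. Choose a literal with probability equal to its coefficient, and choose a uniform point of its variable. Use label 0 for a literal $z$ and label 1 for $1-z$. Put the remaining mass on the dummy point, with label 0. The risk of a classifier is at least the value of the form, with equality if it labels the dummy point 0.

Give each form to $\lfloor g/(2K)\rfloor$ groups, and put the remaining groups on the dummy point. This is $I_0$. Each form has total weight $\mu\ge1/(4K)$. Let $T_k$ be the groups of $o_k$, and let $\phi_{k,s}=\chi_s(u)$, where $u$ is the position within a cell.

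Let $h_{k,s}$ equal $\mathbf 1\{\chi_s(u)=-1\}$ on the cells of $o_k$, follow $z^k$ on all other variables, and label the dummy point 0. These hypotheses form $\mathcal H$, and $|\mathcal H|\le2^d$.

**The gap.** On $I_{k,s}$, the risk of $h_{k,s}$ on $T_k$ falls from $1/2$ to $(1-\gamma)/2$. Therefore
$$\mathrm{OPT}^p\le\mu\,(V-2^{-p}\gamma).$$
For any classifier $f$, passing from $I_0$ to $I_{k,s}$ changes its risk on $T_k$ by $\gamma c_s$, where $c_s=\mathbb E_{Q_k}[f\chi_s]$. By Lemma 7,
$$\|R(f)\|^p\ge\mu\,(V-p\gamma|c_s|).$$
Bessel's inequality gives $\sum_sc_s^2\le1$. So $p|c_s|\le2^{-p-1}$ for all but $A=(2^{p+1}p)^2$ values of $s$. For each such $s$, the excess malfare of $f$ is at least
$$\frac{\mu^{1/p}\,2^{-p-1}\gamma}{p\,V^{1-1/p}}\ \ge\ \frac{\gamma}{K^{1/p+1/p^2}\log^{O(1)}K}\ =\ \frac\gamma{K^{1/\alpha}\log^{O(1)}K}.$$

**Parameters.** Let $\ell$ be a sufficiently large constant power of $\log(1/\varepsilon)$. Let $K$ be the largest power of two that is at most $\min\{g/2,(\varepsilon\ell)^{-\alpha}\}$, and let $\gamma=\varepsilon\ell K^{1/\alpha}\le1$. The excess above is then larger than $\varepsilon$, and Lemma 2 gives
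$$N\ge\frac{dK^{1-2/\alpha}}{8\varepsilon^2\ell^2}\ge\frac{d\Lambda_\alpha}{\varepsilon^2\log^{O(1)}(1/\varepsilon)}.$$
If no such $K$ is large enough for Lemma 7, then $\Lambda_\alpha\le\log^{O(1)}(1/\varepsilon)$, and Theorem 5 again suffices. ∎

### A.8 Proof of Proposition 8

Use the data of Section 3.2 and the event of Step 0 in Section A.4. That event covers every $\hat h(m)$ and does not require $p>2$.

Let $T=\lceil1/\varepsilon\rceil$ and $z^1=\varepsilon\mathbf 1$. Let $u^t=w\,(z^t/\|z^t\|)^{p-1}$ be the gradient of the norm at $z^t$. It satisfies $u^t\cdot y\le\|y\|$ for all $y$, and in particular $\sum_iu_i^t\le1$. In round $t\le T$, let $m_i^t$ be the least grid value that is at least $B\varepsilon^{-2}\max_{s\le t}u_i^s$. Set $h_t=\hat h(m^t)$ and $z^{t+1}=z^t+\tilde R(h_t)/T$.

The rounds split into $O(\log(1/\varepsilon))$ runs in each of which $\|z^t\|$ at most doubles. Within a run, each $u^s$ is at most $2^{p-1}$ times the last one. Hence $\sum_im_i^t=O(B\log(1/\varepsilon)/\varepsilon^2)\le\bar N$, which gives the stated sample size.

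Since $z^t\le z^{t+1}\le2z^t$, we have $u^{t+1}\le2^{p-1}u^t$. By convexity, (3) and Cauchy–Schwarz,
$$T\big(\|z^{t+1}\|-\|z^t\|\big)\le u^{t+1}\cdot\tilde R(h_t)\le v+2\Big(B\sum_i\frac{(u_i^{t+1})^2}{m_i^t}\Big)^{1/2}\le\mathrm{OPT}+O(\varepsilon).$$
Summing over $t$ shows that the uniform mixture of $h_1,\dots,h_T$ has malfare at most $\mathrm{OPT}+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎
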